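\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rival Seeding at Any Horizon: Constant-Factor Pure Equilibria with Two or More Seeds Each, and a Sharp Computational Threshold for Equal Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rival Seeding at Any Horizon}
\institute{}
\maketitle

\begin{abstract}
We study the network influence game of Johnson, George, and D'Souza, in which $m$ players seed opinions that are averaged over a social network for a fixed number of steps. The game need not have a pure Nash equilibrium. We show that if every player has at least two seeds, then it has a pure profile from which no player, and no coalition, can gain more than an absolute constant factor. This holds for every network, horizon, and number of players, and the budgets may differ. For equal budgets, we also determine how well a mixed equilibrium can be approximated efficiently. Every factor below
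$(m-1)/(m(1-e^{1-m}))$ is attainable in randomized polynomial time, and no larger constant is attainable unless $\mathrm{NP}=\mathrm{RP}$. This threshold always exceeds $0.77$ and tends to one as $m$ grows. The results extend to players who also choose when to seed and, with a different explicit threshold, to competitive independent cascades.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A campaign that can address only a few people must count on their social ties to carry its message further. For a campaign acting alone, the choice of these people is well understood. In the independent cascade model, a greedy algorithm comes within essentially a factor $1-1/e$ of the optimum, and doing better is NP-hard \cite{KKT}.

With rival campaigns \cite{BKS,Alon,GHK}, the natural goal is an equilibrium. Johnson, George, and D'Souza \cite{JGD} introduced the \emph{network influence game} (NIG), in which seeded opinions follow DeGroot's averaging dynamic \cite{DeGroot} for $T$ steps and each player is paid its relative share of opinion. They showed that pure equilibria can fail to exist when the dynamic stops before consensus, and they studied the approximation of one player's best response. They asked for conditions that guarantee equilibria at short horizons, and proposed letting players choose the timing of their seeds.

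In this work, we ask how close to equilibrium the players can come when nothing is assumed about the network or the horizon. For pure strategies, a condition on the budgets is enough: \emph{if everyone has at least two seeds, then some pure profile is an equilibrium up to an absolute constant factor}. For mixed strategies and equal budgets, we find the exact factor that efficient algorithms can guarantee, assuming $\mathrm{NP}\ne\mathrm{RP}$. It is larger than both $1-1/e$ and $1-1/m$ for every number $m\ge2$ of players. In particular, in the cascade model with equal budgets, an equilibrium can be approximated strictly better than a best response.

Section~\ref{sec:model} defines the game, including timed seeds, and rewrites it in terms of random lists. Section~\ref{sec:pure} proves the existence result (Theorem~\ref{thm:pure}). Section~\ref{sec:comp} gives the algorithm and the matching hardness result (Theorems~\ref{thm:alg} and~\ref{thm:hard}). Section~\ref{sec:disc} compares these with earlier work and describes what remains open.

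\section{Model}
\label{sec:model}

An NIG has players $M=\{1,\dots,m\}$, where $m\ge2$, and a strongly connected weighted digraph on a set $V$ of $n$ nodes. The weights entering each node sum to one. If $A$ is the weighted adjacency matrix and $0<\alpha<1$, the influence matrix is the row-stochastic matrix $\Gamma=(1-\alpha)I+\alpha A^{\intercal}$. The remaining parameters are the horizon $T$, a background opinion $0<\varepsilon<1/m$, and integer budgets $b_i\ge1$.

We include timing from the start. Let $C$ be a set of \emph{slots} with
\[
V\times\{0\}\subseteq C\subseteq V\times\{0,\dots,T\}.
\]
The game of \cite{JGD} is the case $C=V\times\{0\}$. Player $i$ chooses a set $s_i\subseteq C$ of at most $b_i$ slots, and $m_c$ denotes the number of players holding slot $c$.

Node $v$ has an opinion $x_i^v(t)$ of each player $i$. We first set $x_i^v(0)=\varepsilon$ or, for $t\ge1$, $x_i^v(t)=\sum_u\Gamma_{vu}x_i^u(t-1)$. If the slot $c=(v,t)$ is seeded, this value is then overwritten by $1/m_c$ when $c\in s_i$, and by $0$ otherwise. The utility of player $i$ is
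\begin{equation}
\label{eq:utility}
\pi_i(s)=\frac1n\sum_{v\in V}\frac{x_i^v(T)}{\sum_{j\in M}x_j^v(T)}.
\end{equation}

A pure or mixed profile $\sigma$ is a \emph{$\rho$-equilibrium} if
\[
\pi_i(\sigma)\ge\rho\,\pi_i(s_i',\sigma_{-i})
\qquad\text{for every player $i$ and strategy $s_i'$.}
\]
In a mixed profile the players randomize independently. If we allow any joint distribution $\sigma$, we speak of a \emph{coarse correlated} $\rho$-equilibrium.

\subsection{Influence Lists}

A \emph{list game} has a set $C$ of $N$ slots, budgets as above, a parameter $\kappa\in\{0,1\}$, and a random nonempty list $L$ of distinct slots. The list is drawn independently of the players' choices. One unit of utility is divided equally among the holders of the first seeded slot on $L$. If $L$ has no seeded slot, each player receives $\kappa/m$. Utilities are expectations over $L$.

\begin{lemma}
\label{lem:list}
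Every NIG, with or without timing, is a list game with $\kappa=1$. A list can be sampled in expected time polynomial in the size of the network, $T$, and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Fix $v$. A \emph{backward walk} starts at $(v,T)$ and moves from $(u,t)$ to $(u',t-1)$ with probability $\Gamma_{uu'}$ until it reaches time $0$. Let $f_i$ be player $i$'s expected share of the first seeded slot on the walk, counted as zero if there is none. Put $f=\sum_i f_i$. Unrolling the dynamic gives $x_i^v(T)=f_i+\varepsilon(1-f)$.

Now concatenate independent backward walks from $(v,T)$, stopping after each walk with probability $m\varepsilon$. Keep only the first occurrence of each slot of $C$. Player $i$'s expected utility $P_i$ from this list satisfies
\[
P_i=f_i+(1-f)\bigl(\varepsilon+(1-m\varepsilon)P_i\bigr),
\qquad\text{so}\qquad
P_i=\frac{f_i+\varepsilon(1-f)}{f+m\varepsilon(1-f)}.
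\]
This is the term of $v$ in \eqref{eq:utility}. It remains to choose $v$ uniformly. \qed
\end{proof}

The \emph{cascade game} of Bharathi, Kempe, and Salek \cite{BKS} is a list game with $\kappa=0$. There, edges are live independently and have independent continuous delays. A node adopts the color of its nearest seed along live edges, and a seed chosen by several players takes one of their colors uniformly. The list consists of the nodes that can reach a uniformly random node, in order of distance.

We use the following notation throughout. For a list $L$ and a vector $y\in[0,1]^C$, let $d_c$ be the total $y$-mass of the slots preceding $c$ on $L$, and let $D$ be the mass of all of $L$. Dependent rounding \cite{GKPS} samples, in polynomial time, a set $R(y)$ of at most $\lceil\sum_c y_c\rceil$ slots such that
\begin{equation}
\label{eq:round}
\Pr[R(y)\cap F=\emptyset]\le\prod_{c\in F}(1-y_c)
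\qquad\text{for all }F\subseteq C.
\end{equation}

\section{On the Existence of Approximate Pure Equilibria}
\label{sec:pure}

Pure profiles are unstable because a player can seed just ahead of a rival and take its audience. Our plan is to have the players use about half of their seeds to occupy a set $W$ that is hard to undercut. The remaining seeds compete inside $W$, where the game has a potential.

For $c\in W$, let the \emph{audience} $\mu_c(W)$ be the probability that $c$ is the first slot of $W$ on $L$. For $c\notin W$, the \emph{threat} of $c$ is $\mu_c(W\cup\{c\})$. We use the following result from committee selection.

\begin{proposition}[Song, Nguyen, and Lin \cite{SNL}; see Theorem 4 of \cite{CRW}]
\label{prop:snl}
In every election with strict rankings and for every $k\ge1$, there is a committee of at most $k$ candidates such that no candidate is preferred to all its members by more than a $4.911/k$ fraction of the voters.
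\end{proposition}

Consequently, every list distribution has a set of at most $k$ slots against which all threats are at most $4.911/k$. To see this, complete each list by appending its missing slots. Irrational probabilities are handled by taking limits, since there are finitely many committees.

\subsection{A Guarded Set}

Small threats are not enough when budgets differ. If a few slots attract almost all lists, a player with many seeds can hold each of them only once, and may earn far less than its share of the total budget. We therefore need threats that are small compared with the audiences of \emph{many different} slots.

\begin{lemma}
\label{lem:guard}
For every list distribution and integer $K\ge1$, there are a set $W$ of at most $K$ slots and a number $\tau\ge0$ such that
\begin{enumerate}
\item[(i)] every slot outside $W$ has threat at most $7\tau$, and
\item[(ii)] $\sum_{c\in W}\min\{\mu_c(W),\tau\}\ge\tau K/4$.
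\end{enumerate}
\end{lemma}

\begin{proof}
If $N\le K$, take $W=C$ and $\tau=0$. Otherwise let $k=\lceil K/2\rceil<N$.

\emph{Prices.} Let $\psi$ be continuous and nonincreasing, equal to $1$ on $[0,0.99]$ and to $0$ on $[1,\infty)$. For $y\in[0,1]^C$ and $c$ on $L$, put
\[
p_c=\int_0^1\psi(d_c+zy_c)\,dz .
\]
Put $p_c=0$ for slots not on $L$, and let $q_c(y)=\E_L[p_c]$. The map $q$ is continuous. Let $Q=\{y\in[0,1]^C:\sum_c y_c=k\}$. By Brouwer's theorem, some $y\in Q$ equals the Euclidean projection of $y+q(y)$ onto $Q$. This $y$ maximizes $\langle q(y),\cdot\rangle$ over $Q$. Fix it, and write $q=q(y)$.

Call $c$ a \emph{hub} if $y_c=1$, and let $\tau$ be the largest value of $q_c$ at a non-hub. Every $c$ with $y_c>0$ has $q_c\ge\tau$, since otherwise moving mass from $c$ to that non-hub would increase $\langle q,y\rangle$. Hence
\begin{equation}
\label{eq:kkt}
\sum_c y_c\min\{q_c,\tau\}=\tau k.
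\end{equation}

\emph{Audiences.} Define $\tilde p_c=p_c\tau/q_c$ if $q_c>\tau$, and $\tilde p_c=p_c$ otherwise. Then $\E_L[\tilde p_c]=\min\{q_c,\tau\}$. The prices $p_c$ are nonincreasing along each list. So are the $\tilde p_c$, because only hubs are rescaled and all prices after the first hub are zero. Thus, for every set $W$,
\begin{equation}
\label{eq:phi}
\begin{split}
\Phi(W):=\E_L\Bigl[\max_{c\in W}\tilde p_c\Bigr]
&=\sum_{c\in W}\E_L\bigl[\tilde p_c\,\one\{c\text{ is first in }W\text{ on }L\}\bigr]\\
&\le\sum_{c\in W}\min\{\mu_c(W),\tau\}.
\end{split}
\end{equation}

Fix $L$ and $u>0$. The set $F=\{c:\tilde p_c\ge u\}$ is a prefix of $L$. If it is nonempty, its last slot $c$ has $d_c<1$, and \eqref{eq:round} gives
\[
\Pr[R(y)\cap F\ne\emptyset]\ge1-(1-y_c)e^{-d_c}\ge\frac{d_c+y_c}{2}=\frac12\sum_{c'\in F}y_{c'}.
\]
The second inequality is linear in $y_c$ and holds at $y_c=0$ and $y_c=1$. Integrate over $u$, average over $L$, and use \eqref{eq:kkt} to obtain $\E[\Phi(R(y))]\ge\tau k/2$. Fix an outcome $W_1$ of $R(y)$ with $\Phi(W_1)\ge\tau k/2$. It has at most $k$ slots and, by \eqref{eq:round}, contains every hub. Since $\Phi$ is monotone, \eqref{eq:phi} shows that every superset of $W_1$ satisfies (ii).

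\emph{Threats.} Call a list \emph{exposed} if the part before its first hub (the whole list, if it has no hub) has mass greater than $0.99$. On an exposed list, the sum of $y_cp_c$ over non-hubs is at least $\int_0^{0.99}\psi=0.99$. The expectation of that sum over all lists is at most $\tau k$. A list is therefore exposed with probability at most $\tau k/0.99$.

If this probability is positive, there is a set $W_2$ of at most $K-k$ slots against which all threats, conditional on exposure, are at most $5.9/k$. For $k\le5$ the empty set will do. For $k\ge6$, apply Proposition~\ref{prop:snl} with $K-k\ge5k/6$. If the probability is zero, let $W_2=\emptyset$.

Set $W=W_1\cup W_2$ and take $c\notin W$. Exposed lists contribute at most $5.9\tau/0.99\le6\tau$ to the threat of $c$. If an unexposed list contributes, then $c$ precedes all its hubs, so $d_c+y_c\le0.99$ and $p_c=1$. These lists contribute at most $q_c\le\tau$. This proves (i). \qed
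\end{proof}

\subsection{Two Seeds Suffice}

\begin{theorem}
\label{thm:pure}
Consider a list game, in particular any NIG, in which the players with at least two seeds own a fraction $\theta>0$ of the total budget. There is a pure profile $s$ such that, for every coalition $J\subseteq M$ and every joint deviation $s_J'$,
\[
\sum_{i\in J}\pi_i(s)\ \ge\ \frac{\theta}{700}\sum_{i\in J}\pi_i(s_J',s_{-J}).
\]
In particular, if $b_i\ge2$ for all $i$, a pure $(1/700)$-equilibrium exists.
\end{theorem}

\begin{proof}
Let $g_i=\lceil b_i/2\rceil$ if $b_i\ge2$, and $g_i=0$ if $b_i=1$. Put $f_i=b_i-g_i\ge b_i/3$. With $B=\sum_i b_i$, we have $K:=\sum_i g_i\ge\theta B/2$. Take $W$ and $\tau$ from Lemma~\ref{lem:guard}, write $\mu_c=\mu_c(W)$, and partition $W$ into sets $G_i$ with $|G_i|\le g_i$.

Restrict player $i$ to strategies with $G_i\subseteq s_i\subseteq W$. The seeded set is then always $W$, so $\pi_i$ equals $u_i=\sum_{c\in s_i}\mu_c/m_c$ plus a nonnegative constant. The restricted game has Rosenthal's potential $\sum_c\mu_c(1+\frac12+\dots+\frac1{m_c})$ \cite{Rosenthal}. Let $s$ be a pure Nash equilibrium of it.

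Fix $i$, and let $k_c$ be the number of other players holding $c$ in $s$. Player $i$ may choose $G_i$ together with any $f_i$ or fewer slots of $W$. Taking convex combinations of these choices gives
\begin{equation}
\label{eq:restricted}
\sum_{c\in W}\xi_c\frac{\mu_c}{k_c+1}\le u_i
\qquad\text{whenever }\xi\in[0,1]^W,\ \sum_c\xi_c\le f_i.
\end{equation}

We first claim that
\begin{equation}
\label{eq:floor}
u_i\ge\theta\tau b_i/96.
\end{equation}
Assume $\tau>0$. By (ii), there are numbers $0\le\nu_c\le\min\{\mu_c,\tau\}$ that sum to $\tau K/4$. Put $\lambda=\min\{1,4f_i/K\}$ and use $\xi_c=\lambda\nu_c/\tau$ in \eqref{eq:restricted}. Since $\sum_{c\in W}(k_c+1)\le B+K$, the Cauchy--Schwarz inequality yields
\[
u_i\ge\frac\lambda\tau\sum_{c\in W}\frac{\nu_c^2}{k_c+1}
\ge\frac{\tau}{16}\cdot\lambda K\cdot\frac{K}{B+K}.
\]
Here $\lambda K=\min\{K,4f_i\}\ge b_i/2$ and $K/(B+K)\ge\theta/3$. This proves \eqref{eq:floor}.

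Now let $J$ deviate without restriction. Some lists contain a newly seeded slot outside $W$ that no slot of $W$ precedes. By (i), these have probability at most $7\tau\sum_{i\in J}b_i$, and the coalition gains at most one on each.

Consider any other list. If it misses $W$, nothing changes. Otherwise let $c$ be its first slot in $W$. If only members of $J$ held $c$, the coalition already received the whole unit and cannot gain. If $k\ge1$ outsiders hold $c$, it remains the first seeded slot. Suppose that the number of coalition members on $c$ changes from $a$ to $a'$. There is a gain only if $a'>a$, and it is
\[
\frac{a'}{k+a'}-\frac{a}{k+a}\le\frac{a'-a}{m_c+1},
\]
where $m_c=k+a$ refers to $s$. We can thus charge $1/(m_c+1)$ to each member who newly joins $c$. The expected charge to player $i$ is at most
\[
\sum_{c\in(s_i'\setminus s_i)\cap W}\frac{\mu_c}{m_c+1}\le3u_i,
\]
by \eqref{eq:restricted} with $\xi_c=1/3$ on these slots and $0$ elsewhere.

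The coalition's total gain is at most $\sum_{i\in J}(7\tau b_i+3u_i)$. By \eqref{eq:floor} and $u_i\le\pi_i(s)$, its new utility is at most $4+672/\theta\le700/\theta$ times its old utility. \qed
\end{proof}

We have not optimized the constant, but some loss is unavoidable however large the budgets are.

\begin{proposition}
\label{prop:half}
For every $b\ge1$ and $\delta>0$, some untimed NIG with two players of budget $b$ has no pure $(1/2+\delta)$-equilibrium.
\end{proposition}

\begin{proof}
Take a directed cycle on $n$ nodes with $T=n-1$. At time $T$, a node gives weight $\binom Tj\alpha^j(1-\alpha)^{T-j}$ to the initial opinion of the node $j$ steps before it. Let $\varepsilon\to0$ and then $\alpha\to0$. Uniformly over the finitely many profiles with a seed, each node's share goes to the holders of the nearest seed at or before it.

In any profile, some player has utility at most $1/2$. That player can seed the successor of each rival seed, or any node if the rival has none. In the limit it wins every node that the rival did not seed, and receives at least $1-b/n$. Take $n$ large. \qed
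\end{proof}

\section{Computational Properties of Mixed Equilibria}
\label{sec:comp}

In this section all players have the same budget $b$, which is part of the input. Write $r=m-1$ for the number of a player's rivals, and let $\varphi(t)=\int_0^1e^{-tz}\,dz$, which equals $(1-e^{-t})/t$ for $t>0$. Define
\begin{equation}
\label{eq:rho}
\rho_m=\frac{1-(1-\kappa)e^{-m}}{m\,\varphi(m-1)}.
\end{equation}
Since $\varphi(r)>1/(r+1)$, we have $\rho_m<1$. Also $\rho_m>1-1/m$. Some rounded values follow.
\[
\begin{array}{l|ccccc}
m&2&3&4&5&10\\\hline
\text{NIG }(\kappa=1)&\ 0.791\ &\ 0.771\ &\ 0.789\ &\ 0.815\ &\ 0.900\\
\text{cascades }(\kappa=0)\ &0.684&0.733&0.775&0.809&\ 0.900
\end{array}
\]

\subsection{Reaching the Threshold}

Our algorithm never computes a best response. It makes a convex upper bound on the gain from every deviation small at once.

\begin{theorem}
\label{thm:alg}
Let $0<\delta<1$. For any list game with equal budgets $b$, an algorithm using $\mathrm{poly}(N,m,1/\delta)$ time and sampled lists finds $y\in[0,1]^C$ with $\sum_c y_c\le b$ and the following property. With probability at least $1-\delta$, the profile in which all players independently play $R(y)$ is a $(\rho_m-\delta)$-equilibrium.
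\end{theorem}

For an NIG, the expected running time is thus polynomial in the size of the network, $m$, $T$, $1/\varepsilon$, and $1/\delta$.

\begin{proof}
Let $P=\{y\in[0,1]^C:\sum_c y_c\le b\}$. Fix $y\in P$ and a list $L$.

\emph{A convex bound.} For $c$ on $L$, put
\[
a_c=\int_0^1e^{-r(d_c+zy_c)}\,dz,
\qquad\text{and put}\qquad a_\emptyset=\frac\kappa m e^{-rD}.
\]
For a strategy $S$, let $U(L,S,y)=a_c$ if $c$ is the first slot of $S$ on $L$, and $U(L,S,y)=a_\emptyset$ if $S$ misses $L$. We claim that $U$ bounds the utility of $S$ on $L$ against $r$ independent copies of $R(y)$.

If $S$ misses $L$, this follows from \eqref{eq:round}. Otherwise let $F$ be the set of slots preceding $c$. Using $1/(1+j)=\int_0^1(1-z)^j\,dz$ and independence, the utility is
\[
\int_0^1\Bigl((1-z)\Pr[R(y)\cap F=\emptyset]+z\Pr[R(y)\cap(F\cup\{c\})=\emptyset]\Bigr)^r dz.
\]
By \eqref{eq:round}, the expression in parentheses is at most $e^{-d_c}(1-zy_c)\le e^{-(d_c+zy_c)}$. The claim follows.

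When all $m$ players use $R(y)$, symmetry and \eqref{eq:round} give each of them at least
\[
H(L,y)=\bigl(1-(1-\kappa)e^{-mD}\bigr)/m.
\]
Let $g(L,S,y)=\rho_mU(L,S,y)-H(L,y)$. This function is convex in $y$ and takes values in $[-1,1]$. We seek $y$ for which $G(S,y)=\E_L[g(L,S,y)]$ is at most a small positive number for all $S$.

\emph{A linear bound.} Let $a=e^{-r}$ if $D\ge1$, and $a=a_\emptyset$ if $D<1$. Define $p(L,y)\in[0,1]^C$ by $p_c=\rho_m(a_c-a)_+$ on $L$ and $p_c=0$ elsewhere. We show that
\begin{equation}
\label{eq:linear}
g(L,S,y)\le\langle p(L,y),\one_S-y\rangle\qquad\text{for all }S.
\end{equation}
Since $a\ge a_\emptyset$, we have $\rho_mU\le\rho_ma+\langle p,\one_S\rangle$. It therefore suffices to prove $\rho_ma+\langle p,y\rangle\le H$. Put $D'=\min\{D,1\}$. Convexity of the positive part gives
\begin{equation}
\label{eq:integral}
\begin{split}
a+\sum_{c\in L}y_c(a_c-a)_+&\le a+\int_0^D(e^{-rt}-a)_+\,dt\\
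&=\int_0^{D'}e^{-rt}\,dt+(1-D')a.
\end{split}
\end{equation}

Suppose $\kappa=1$. If $D<1$, then
\[
\int_D^1e^{-rt}\,dt=(1-D)e^{-rD}\varphi(r(1-D))\ge(1-D)a,
\]
because $\varphi$ is decreasing and $\varphi(r)\ge1/m$. So for every $D$, the right side of \eqref{eq:integral} is at most $\varphi(r)=H/\rho_m$.

Suppose $\kappa=0$. Then $(1-D')a=0$. The ratio of $\int_0^{u}e^{-rt}dt$ to $\int_0^{u}e^{-mt}dt$ increases with $u$, because the ratio $e^t$ of the integrands increases. At $u=1$ it equals $1/\rho_m$. So the right side of \eqref{eq:integral} is at most $\rho_m^{-1}\int_0^{D'}e^{-mt}dt\le H/\rho_m$. This proves \eqref{eq:linear}.

\emph{The algorithm.} We use projected gradient steps \cite{Zinkevich}. Start at $y^1=0$. In round $t=1,\dots,\ell$, sample a fresh list $L^t$, put $p^t=p(L^t,y^t)$, and let $y^{t+1}$ be the projection of $y^t+p^t/\sqrt\ell$ onto $P$. Output the average $\bar y$ of $y^1,\dots,y^\ell$.

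For each strategy $S$ we have $\one_S\in P$, so
\[
\|y^{t+1}-\one_S\|^2\le\|y^t-\one_S\|^2-\frac2{\sqrt\ell}\langle p^t,\one_S-y^t\rangle+\frac N\ell.
\]
Summing and using \eqref{eq:linear} gives $\sum_t g(L^t,S,y^t)\le N\sqrt\ell$.

Let $\gamma=\delta/(2mN)$. The terms $G(S,y^t)-g(L^t,S,y^t)$ are martingale differences bounded by $2$. By Azuma's inequality and a union bound, their sum is at most $\gamma\ell$ for all $S$, except with probability $2^Ne^{-\gamma^2\ell/8}$. Choose a polynomial $\ell\ge N^2/\gamma^2$ that makes this probability at most $\delta$. Outside this event, convexity gives
\[
G(S,\bar y)\le\frac1\ell\sum_t G(S,y^t)\le2\gamma\qquad\text{for all }S.
\]

Let $\pi$ be a player's utility in the resulting profile, and $\pi^*$ the value of a best response. We have shown that $\rho_m\pi^*-\pi\le\delta/(mN)$. Some slot heads the list with probability at least $1/N$, so $\pi^*\ge1/(mN)$. Hence $\pi\ge(\rho_m-\delta)\pi^*$. Finite precision suffices: an error of $\beta$ per coordinate of $p^t$ adds at most $N\beta$ to the bound on $G$, and is absorbed by halving $\gamma$. \qed
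\end{proof}

\subsection{Beyond the Threshold}

We need a form of Feige's hardness theorem for coverage \cite{Feige} that has bounded degrees and controls families of many sizes. The construction is essentially his. We include the argument to make these properties explicit.

\begin{lemma}
\label{lem:cover}
For every $m$ and $\eta>0$ there is a $\Delta$ for which the following problem is NP-hard. We are given an integer $b$ and a set system on a universe $\Omega$. Every set has size $|\Omega|/b\le\Delta$, and every element lies in at most $\Delta$ sets. We must distinguish:
\begin{description}
\item[Yes:] some $b$ sets partition $\Omega$;
\item[No:] any $t\le mb$ sets leave at least a fraction $e^{-t/b}-\eta$ of $\Omega$ uncovered.
\end{description}
\end{lemma}

\begin{proof}
A Label Cover instance has a biregular bipartite graph on $X\cup Y$ and maps $f_{av}:\Sigma_X\to\Sigma_Y$ on its edges. A labeling satisfies the edge $av$ if $f_{av}$ sends the label of $a$ to that of $v$. For every $\zeta>0$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\zeta$ of the edges. This holds with degrees and alphabets bounded in terms of $\zeta$ \cite{Raz,Feige}.

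Fix an integer $h$. An element of $\Omega$ is a tuple $(v,a_1,\dots,a_h,\chi)$, where $v\in Y$, the $a_j$ are neighbors of $v$ (not necessarily distinct), and $\chi:\Sigma_Y\to\{1,\dots,h\}$. For each $a\in X$ and $\sigma\in\Sigma_X$ there is a set. It contains the element if and only if $a_j=a$ for $j=\chi(f_{av}(\sigma))$, with $v$ adjacent to $a$. Put $b=|X|$. For a uniform element, each $a_j$ is uniform on $X$, so every set has density $1/b$. Set sizes and frequencies are bounded in terms of $h$ and $\zeta$. A satisfying labeling gives $b$ sets that cover, and hence partition, $\Omega$.

Suppose instead that at most a fraction $\zeta$ of the edges can be satisfied. Take $t\le mb$ sets, and let $F_a$ be the labels they use at $a$. Call $(v,a_1,\dots,a_h)$ \emph{good} if the $h$ sets $f_{a_jv}(F_{a_j})$ are pairwise disjoint. For a good tuple, a random $\chi$ gives an uncovered element with probability at least $(1-1/h)^{\sum_j|F_{a_j}|}$. By Jensen's inequality, the uncovered fraction is at least
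\[
(1-1/h)^{ht/b}-\Pr[\text{the tuple is not good}].
\]
For any $\Lambda$, some $|F_{a_j}|$ exceeds $\Lambda$ with probability at most $hm/\Lambda$. Let $\beta$ be the probability that two independent neighbors of a uniform $v$ both have at most $\Lambda$ labels and have intersecting projections. Label each $a$ randomly from $F_a$, arbitrarily if it is empty. Label each $v$ by the projection of an independently drawn label of a random neighbor. This satisfies at least a fraction $\beta/\Lambda^2$ of the edges in expectation, so $\beta\le\Lambda^2\zeta$. A tuple therefore fails to be good with probability at most $hm/\Lambda+h^2\Lambda^2\zeta$. Choose $h$ large, then $\Lambda$ large, and then $\zeta$ small. \qed
\end{proof}

\begin{theorem}
\label{thm:hard}
Fix $m\ge2$ and $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, with probability at least $2/3$, a sampling circuit for a coarse correlated $(\rho_m+\delta)$-equilibrium of every NIG with $m$ equal budgets. This holds even for untimed games on undirected graphs of bounded degree with uniform incoming weights, $T=1$, $\alpha=1/2$, and a constant $\varepsilon$ depending on $m$ and $\delta$. The same hardness holds for cascade games, with $\kappa=0$ in \eqref{eq:rho}.
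\end{theorem}

\begin{proof}
We may assume $\rho_m+\delta\le1$. Put $\eta=\delta/(8m+4)$ and take an instance from Lemma~\ref{lem:cover}. If some element lies in no set, answer No.

Create $q=\lceil m/\eta\rceil$ nodes for each set and $q'$ nodes for each element. Join every copy of a set to every copy of each of its elements. There are at most $\Delta|\Omega|$ sets, and $b\le|\Omega|$. Hence a large constant $q'$ ensures that the set copies, together with any $mb$ other nodes, form at most a fraction $\eta$ of all nodes.

For the NIG, also join the set copies in a path to make the graph connected, and take $\varepsilon=\eta/(2mq\Delta)$. For the cascade game, omit the path, direct edges from sets to elements, and make them all live with identically distributed delays. Every player has budget $b$.

For a pure profile $s$, let $N_\omega^i$ count the copies of sets containing $\omega$ that are seeded by at least one rival of $i$. Let $\mathrm{cov}(s)$ be the fraction of $\Omega$ covered by sets with a seeded copy. Define
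\[
Z_i(s)=\frac1{|\Omega|}\sum_{\omega}\frac1{1+N_\omega^i},
\qquad
\Psi(s)=\kappa+(1-\kappa)\,\mathrm{cov}(s)-\rho_m\sum_i Z_i(s).
\]
The average of $N_\omega^i$ is at most $r$, so $Z_i\ge1/m$ by Jensen's inequality. We show that $\Psi$ distinguishes the two cases.

\emph{No case.} Keep each set copy seeded by a rival of $i$ independently with probability $z$. At most $zrb$ copies are kept in expectation. By the No condition and Jensen's inequality, the expected uncovered fraction satisfies
\[
\frac1{|\Omega|}\sum_\omega(1-z)^{N_\omega^i}\ge e^{-zr}-\eta.
\]
Integrating over $z$ gives $Z_i\ge\varphi(r)-\eta$. Also $\mathrm{cov}(s)\le1-e^{-m}+\eta$. By \eqref{eq:rho}, every profile has $\Psi(s)\le(m+1)\eta$.

\emph{Yes case.} Let player $i$ deviate by seeding a uniformly random copy of each set in the partition. Fix $s_{-i}$. In expectation, the chosen copy is also held by a rival for at most a fraction $r/q\le\eta$ of the elements. Let $v$ be an unseeded copy of any other element $\omega$. In the cascade game, $i$ wins $v$ with probability $1/(1+N_\omega^i)$. In the NIG, each neighbor of $v$ has influence $1/(2\deg v)$, so the share of $i$ at $v$ is at least
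\[
\frac1{1+N_\omega^i+2m\varepsilon\deg v}\ge\frac1{1+N_\omega^i}-\eta.
\]
Ignoring set copies and seeded nodes costs at most another $\eta$. The deviation therefore earns at least $Z_i(s)-3\eta$.

The players' total utility at $s$ is at most $\kappa+(1-\kappa)\mathrm{cov}(s)+\eta$. Summing the equilibrium inequalities, a coarse correlated $(\rho_m+\delta)$-equilibrium satisfies
\[
\E[\Psi]\ge\delta\sum_i\E[Z_i]-(3m+1)\eta\ge(m+1)\eta+\frac\delta2.
\]
Since $\Psi\le1$, a sampled profile has $\Psi\ge(m+1)\eta+\delta/4$ with probability at least $\delta/4$. Evaluating $\Psi$ to constant precision then certifies that we are not in the No case. Repetition gives an RP algorithm for the problem of Lemma~\ref{lem:cover}. \qed
\end{proof}

\section{Discussion and Future Work}
\label{sec:disc}

Pure equilibria can fail to exist in the NIG \cite{JGD}, in competitive diffusion \cite{Alon}, and in Voronoi games on graphs \cite{DT}. Positive results for related location games use geometry, as on the line \cite{BP}, or require many players relative to the number of targets \cite{FHMT}. With equal budgets, an NIG has a trivial pure $(1/m)$-equilibrium in which everyone chooses the same seeds. We know of no earlier guarantee for general networks that is independent of $m$. Theorem~\ref{thm:pure} gives one as soon as each player has a second seed, and so answers an approximate form of the existence question in \cite{JGD}.

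The proof builds on the stable committees of Jiang, Munagala, and Wang \cite{JMW} and their improvements \cite{CLRVW,SNL}. Besides using Proposition~\ref{prop:snl}, we take from \cite{SNL,CRW} the idea of a fixed point for prices that depend on rank. Lemma~\ref{lem:guard} adds capacities and a lower bound on the members' audiences. That lower bound is what turns a stable committee into an equilibrium for unequal budgets.

On the computational side, online submodular maximization \cite{SG} yields coarse correlated equilibria with a factor approaching $1-1/e$ in the cascade game. For equal budgets, Theorem~\ref{thm:alg} raises the factor to $\rho_m$ and removes the correlation, and Theorem~\ref{thm:hard} shows that correlation would not help. Averaging no-regret iterates by means of convexity in the rivals' strategies comes from the theory of socially concave games \cite{EMN}, which Etesami \cite{Etesami} applied to opinion games with divisible budgets. Bichler and Ghosh \cite{BG} found that equal budgets also make common-value Blotto games tractable. Poisson expressions like \eqref{eq:rho} govern single-agent coverage problems \cite{Feige,BFF}, and reading influence from backward walks is standard for the voter model \cite{ES}.

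Several questions remain. Theorem~\ref{thm:pure} says nothing when every player has a single seed, and we do not know whether a constant factor is possible there. With two or more seeds each, the best constant lies between $1/700$ and $1/2$, and our proof does not provide an efficient algorithm. Finally, the threshold of Section~\ref{sec:comp} relies on equal budgets. It would be interesting to determine it for every vector of budget ratios.

\end{document}
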